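# Interval Screening for Security Constraints: Formulations of Nearly Linear Size on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Security constraints require every branch of a power network to stay within its limit after the outage of any other. A network with $m$ branches has order $m^2$ such constraints. Large-scale solvers, including that of Brun, Lee, Lauinger, Chen, and Sun, therefore monitor only a short list of branches for each outage. We ask whether short lists can be accurate on every network and at every dispatch. They cannot if the entries are branches, but they can if the entries are intervals in one common ordering of the branches. We first show that $d$ power transfers or outages distinguish only $O(d/\varepsilon^2)$ classes of branches at accuracy $\varepsilon$, whatever the size, topology, and positive reactances of the network. This bound is tight in both parameters. We deduce an ordering in which every column of shift factors and of outage factors is within $\varepsilon$ of a step function with $O(\varepsilon^{-2}\log^3 m)$ steps. The ordering yields a formulation of size $O(m\varepsilon^{-2}\log^3 m)$. It accepts only secure dispatches, and it accepts every dispatch that is secure with a margin of $2\varepsilon$ times the flow on the outaged branch. We obtain a similar formulation for the average and worst-case contingency cost of the Grid Optimization Competition.

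## 1 Introduction

Brun et al. (2025) solve security-constrained unit commitment with AC optimal power flow on the networks of Grid Optimization Competition Challenge 3 (GOC3). Their contingency cost contains a term for every pair of an outaged branch and a monitored branch. Each term depends on a dense row of generation shift factors (GSFs).

They reduce this cost by screening. Around a candidate dispatch, they retain $N^{\mathrm{ctg}}$ contingencies, $N^{\mathrm{br}}$ branches for each contingency, and $N^{\mathrm{bus}}$ buses for each branch. These thresholds lie between 20 and 50, even on networks with thousands of buses. The method performs well, but it gives no guarantee for the discarded terms.

This raises a structural question. *Can the effect of every outage be described by a short list that is computed once and remains accurate for all dispatches?* Locality is not enough, because an outage on a ring changes the flow on every other branch by the full outaged amount. We show that the answer is nevertheless yes. An outage may affect many branches, but it affects them in few different ways, and one ordering of the branches exposes this structure for all outages at once.

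### 1.1 Literature Review

Most work on the size of security constraints removes constraints. Ardakani and Bouffard (2013) identify umbrella constraints, which imply the others. Madani et al. (2017) certify redundancy from bounds on the injections, and Darleguy and Lesage-Landry (2026) reduce the constraints of a penalized model. Kaplunovich and Turitsyn (2016) and Thacker (2026) treat pairs of outages.

The closest work to ours is that of Weinhold and Mieth (2020). They reserve a margin on each branch, discard the pairs whose line outage distribution factor (LODF) is too small to use up that margin, and then remove redundant constraints. Such reductions are large on test systems. On a ring, however, any valid subset of the constraints has quadratic size (Proposition 1). We know of no earlier subquadratic formulation with a comparable guarantee for all networks.

Schild et al. (2018) study the localization of electrical flows. With equal reactances on $n$ buses, they show that a unit transfer between the ends of a branch has average $L_1$ norm $O(\log^2 n)$. Gurel-Gurevich et al. (2026) improve this to $O(\log n)$. These bounds show that most of the corresponding factors are small. They do not imply sparsity of the LODFs, which on a ring all have magnitude one. Our results need no sparsity and no bound on the ratios of reactances.

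We use three established tools:

- **Spanning tree averages.** Kirchhoff expressed electrical flows as averages over spanning trees; see Guo et al. (2020) for power systems. Kassel and Lévy (2022, Thm. 5.9) prove the corresponding identity for minors.
- **Kron reduction.** Dörfler and Bullo (2013) give a general treatment.
- **Iterative reweighting.** Welzl (1988) and Chazelle and Welzl (1989) use it to construct trees with low crossing number.

Lemma 1 is also related in spirit to the work of Yu (2013). He bounds the number of vertices of a tropical curve, a balanced graph with integer vector weights, quadratically in the dimension. Our application needs real weights and a linear bound.

### 1.2 Contributions

This paper shows that single-branch security can be modeled at nearly linear size, up to a small margin. The results are the following:

1. We prove that $d$ transfers or outages distinguish $O(d/\varepsilon^2)$ classes of branches at accuracy $\varepsilon$, and we give a matching lower bound.
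2. We give a polynomial-time algorithm that orders the branches so that every GSF and LODF column is nearly a step function with $O(\varepsilon^{-2}\log^3 m)$ steps. The exponent of $\varepsilon$ is optimal.
3. We derive two second-order cone (SOC) formulations of nearly linear size:
   - (a) a restriction of the secure region, and
   - (b) an approximation of the full GOC3 contingency cost.

Section 2 states the model. Section 3 counts the classes of branches, Section 4 constructs the ordering, and Section 5 derives the formulations. Section 6 discusses limitations. Proofs are deferred to the appendix.

## 2 The Security Model

We use the contingency model of Brun et al. (2025) for a single period. We write $[z]^+ := \max\{z,0\}$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Shift Factors and Outage Factors

Let $\mathcal I$ be the set of $n$ buses and $\mathcal J$ the set of $m$ AC branches. Branch $j$ runs from $i_j$ to $i'_j\ne i_j$. Its reactance is $x_j:=-1/b_j$, where $b_j$ is its series susceptance. Parallel branches are allowed. Let $M$ be the bus-branch incidence matrix.

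An injection $a\in\mathbb R^{\mathcal I}$ is *balanced* if its entries sum to zero. Its *DC flow* is the unique $g\in\mathbb R^{\mathcal J}$ such that, for some bus angles $\theta$,
$$Mg=a,\qquad x_jg_j=\theta_{i_j}-\theta_{i'_j}\quad\forall j\in\mathcal J. \tag{1}$$
A *transfer* is the DC flow of a balanced injection with $\|a\|_1\le2$. DC flows run from higher to lower angles, so they decompose into paths from sources to sinks. Hence the entries of a transfer lie in $[-1,1]$. Column $i$ of the base-case GSF matrix $F$ is the transfer for $\mathbf e_i-\mathbf e_{i_0}$, where $i_0$ is a reference bus.

We identify each contingency with its outaged branch, so that $\mathcal K\subseteq\mathcal J$, and set $K:=|\mathcal K|$. Column $k$ of the LODF matrix $L$ has $L_{kk}=-1$. On the other branches, it is the DC flow of $\mathbf e_{i_k}-\mathbf e_{i'_k}$ in the network without $k$. Thus $ML=0$ and $|L_{jk}|\le1$. If $f$ is the base-case DC flow, the flow on branch $j$ after contingency $k$ is
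$$f_{kj}:=f_j+L_{jk}f_k.$$

### 2.2 Contingency Costs

Let $s_j$ be the post-contingency apparent power limit of branch $j$, and let $q_j:=\max\{|q_j^{\mathrm{fr}}|,|q_j^{\mathrm{to}}|\}$ be its reactive flow. For a margin $\mu\in\mathbb R$, define
$$C_k(f,q;\mu):=\sum_{j\ne k}\Big[\|(f_{kj},q_j)\|_2+\mu|f_k|-s_j\Big]^+,$$
$$C(f,q;\mu):=\frac1K\sum_{k\in\mathcal K}C_k(f,q;\mu)+\max_{k\in\mathcal K}C_k(f,q;\mu).$$
Up to its penalty coefficient and the period length, the cost $C^{\mathrm{ctg}}_t$ of Brun et al. is $C(f,q;0)$. The dispatches that are secure with margin $\mu$ form the set
$$\mathcal S(\mu):=\{(f,q)\in\mathbb R^m\times\mathbb R^m_{\ge0}: C(f,q;\mu)=0\}.$$

The variables $(f,q)$ are linked to the rest of the model by (1) and by $q_j\ge\pm q_j^{\mathrm{fr}},\pm q_j^{\mathrm{to}}$. These links have size $O(m)$. Throughout, the *size* of a formulation counts its variables, constraints, and nonzero coefficients.

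### 2.3 Assumptions

**Assumption 1.** All reactances are positive, the network is connected and remains connected after each contingency, and $K\ge2$.

This assumption is in force for the rest of the paper. Proposition 1 shows that it does not allow a short fixed list of monitored branches.

**Proposition 1.** *Consider a ring of $m\ge3$ branches with unit reactances, unit limits, $q=0$, and $\mathcal K=\mathcal J$. Suppose that fewer than $m(m-1)/2$ of the constraints $|f_{kj}|\le1$ are retained. Then some DC flow with $\|f\|_\infty=1$ satisfies all retained constraints and has a post-contingency flow of magnitude $2$.*

## 3 Counting Distinguishable Branches

Given flows $g^1,\dots,g^d$, we call $g_j:=(g^1_j,\dots,g^d_j)$ the *row* of branch $j$. The cube $[-1,1]^d$ has room for exponentially many well-separated rows. This section shows that a network can realize only linearly many.

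### 3.1 Transfers

Section 4 will assign weights to the flows, so we work with a weighted norm. For $w\in\mathbb R^d_{>0}$, let $W:=\sum_\nu w_\nu$ and
$$\|y\|_w:=\max\Big\{\sum_\nu u_\nu|y_\nu| \;:\; 0\le u\le w,\ \sum_\nu u_\nu\le1\Big\}.$$
This norm equals $\|y\|_\infty$ when all weights are one. In general,
$$\|y\|_w\le\min\Big\{\|y\|_\infty,\ \sum_\nu w_\nu|y_\nu|\Big\}. \tag{2}$$
We measure the area spanned by two rows by
$$A(y,z):=\max_{\xi,\zeta}\ |\xi(y)\zeta(z)-\xi(z)\zeta(y)|,$$
where $\xi$ and $\zeta$ range over linear functionals of dual norm at most one. Lemma 1 bounds the total area between adjacent branches, independently of the size of the network.

**Lemma 1.** *Let $g^1,\dots,g^d$ be transfers. For each bus $i$, choose an incident branch $j(i)$. Then*
$$\sum_{i\in\mathcal I}\ \sum_{j\text{ incident to }i}A(g_{j(i)},g_j)\le16W.$$

Branches with different rows may be far apart, with only small flows on the branches between them. We use Kron reduction to eliminate everything between a selected set of branches. Lemma 1, applied to the reduced network, shows that all rows lie within $O(\varepsilon)$ of line segments of total length $O(W/\varepsilon)$. Cutting these segments into pieces gives Lemma 2.

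**Lemma 2.** *Let $g^1,\dots,g^d$ be transfers and $\varepsilon\in(0,1]$. The branches can be partitioned into at most $1+816\,W/\varepsilon^2$ classes such that $\|g_j-g_{j'}\|_w\le\varepsilon$ within each class.*

### 3.2 Outages

Lemma 2 does not apply directly to $L$, because each column is a transfer in a different network. Expressing an outage through the transfer between its endpoints in the intact network introduces a scale factor, and this factor can be arbitrarily large.

We instead view the angles of an outage as points on a circle, and fold that circle onto the real line in three ways. This produces three transfers in a common network. A *subdivision* replaces each branch by a path of *pieces* with the same orientation and the same total reactance. It leaves the flows of the original transfers unchanged.

**Lemma 3.** *There is a subdivision of the network and, for each $k\in\mathcal K$, there are transfers $h^{k,1},h^{k,2},h^{k,3}$ in it such that*
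$$|L_{jk}-L_{j'k}|\le4\max_{c\in\{1,2,3\}}|h^{k,c}_j-h^{k,c}_{j'}|\qquad\forall j,j'\in\mathcal J.$$
*Here $h^{k,c}_j$ is the flow on the first piece of branch $j$.*

Theorem 1 combines Lemmas 2 and 3, and Proposition 2 shows that it is tight.

**Theorem 1.** *Let each of $g^1,\dots,g^d$ be a transfer or a column of $L$, and let $\varepsilon\in(0,1]$. The branches can be partitioned into $O(d/\varepsilon^2)$ classes such that $\|g_j-g_{j'}\|_\infty\le\varepsilon$ within each class.*

**Proposition 2.** *For all $d\ge2$ and $\varepsilon\in(0,1/3]$, some network with $O(d/\varepsilon^2)$ branches has $d$ columns of $L$ for which every such partition has at least $d/(108\varepsilon^2)$ classes. The same statement holds for columns of $F$.*

## 4 Ordering the Branches

Applied to all columns at once, Theorem 1 gives no reduction. Its weighted form, however, shows that any large set of branches contains two that few columns can tell apart. We say that a flow $g$ *$\eta$-separates* branches $j$ and $j'$ if $|g_j-g_{j'}|>\eta$.

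**Lemma 4.** *There is an absolute constant $\kappa$ with the following property. Assign positive weights to the columns of $F$ and $L$, and let $\eta\in(0,1]$. Every set $Q$ of at least two branches contains two distinct branches whose $\eta$-separating columns carry at most a fraction $\kappa/(\eta^2|Q|)$ of the total weight.*

Algorithm 1 repeatedly pairs such branches. It follows Welzl (1988) in doubling the weight of each column that separates a chosen pair, so that no column separates many pairs.

> **Algorithm 1: Branch Ordering**
>
> **Input:** matrices $F$ and $L$, accuracy $\varepsilon\in(0,1)$.
>
> 1. Set $H:=\lceil\log_{4/3}m\rceil$, $\eta:=\varepsilon/H$, and $P:=\mathcal J$.
> 2. While $|P|>1$, perform the following round:
>    - (a) Give every column weight one, and set $Q:=P$.
>    - (b) Repeat $\lceil|P|/4\rceil$ times: choose distinct $j,j'\in Q$ that minimize the weight of the $\eta$-separating columns; double the weights of those columns; make $j'$ a child of $j$; remove $j$ and $j'$ from $Q$.
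>    - (c) Remove the new children from $P$.
> 3. Return a depth-first preorder of the resulting rooted tree.

**Theorem 2.** *Algorithm 1 uses $O(m^4)$ arithmetic operations. In the ordering it returns, every column of $F$ and of $L$ is entrywise within $\varepsilon$ of a step function with values in $[-1,1]$ and at most*
$$N^{\mathrm{int}}=O(\varepsilon^{-2}\log^3m)$$
*intervals of constancy.*

The exponent of $\varepsilon$ cannot be improved. Apply Proposition 2 with $d=2$ and accuracy $2\varepsilon\le1/3$. The common refinement of two approximating step functions is a partition of the kind considered there. Hence, in any ordering, one of the two has $\Omega(\varepsilon^{-2})$ intervals.

For $L$, Theorem 2 replaces the $N^{\mathrm{br}}$ screened branches by $N^{\mathrm{int}}$ intervals that cover the whole network. For $F$, it gives an alternative to retaining $N^{\mathrm{bus}}$ buses: the differences between consecutive rows of the approximated matrix have fewer than $N^{\mathrm{int}}$ nonzero entries per bus.

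## 5 Formulations of Nearly Linear Size

Number the branches in the order of Theorem 2. For each contingency $k$, delete branch $k$ from the interval that contains it. This gives a partition $\mathcal P_k$ of $\mathcal J\setminus\{k\}$ into at most $N^{\mathrm{int}}+1$ intervals, with coefficients $c_{kI}\in[-1,1]$ such that
$$|L_{jk}-c_{kI}|\le\varepsilon\qquad\forall I\in\mathcal P_k,\ j\in I. \tag{3}$$
These data depend only on the topology, the reactances, and the contingency set. They serve all periods, injections, and limits.

### 5.1 Secure Region Restriction

Within an interval, only the branch with the least headroom in each direction matters. Headroom does not depend on the contingency, so all contingencies can share the variables that model it.

We use the standard doubling table for range queries (Bender and Farach-Colton 2000). A *window* is an interval whose length is a power of two. Every interval $I$ is the union of two windows $I^{\mathrm L}$ and $I^{\mathrm R}$, which may overlap. For both signs $\sigma\in\{-1,1\}$, impose
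$$
\begin{aligned}
&\|(r_j,q_j)\|_2\le s_j &&\forall j\in\mathcal J, &&\text{(4a)}\\
&y_k\ge\sigma f_k &&\forall k\in\mathcal K, &&\text{(4b)}\\
&U^\sigma_{\{j\}}\ge\sigma f_j-r_j &&\forall j\in\mathcal J, &&\text{(4c)}\\
&U^\sigma_D\ge U^\sigma_{D'} &&\text{for each window } D \text{ with } |D|\ge 2 \text{ and each half } D', &&\text{(4d)}\\
&U^\sigma_D+\sigma c_{kI}f_k+\varepsilon y_k\le0 &&\forall k\in\mathcal K,\ I\in\mathcal P_k,\ D\in\{I^{\mathrm L},I^{\mathrm R}\}. &&\text{(4e)}
\end{aligned}
$$
The variable $r_j$ is the capacity of branch $j$ that is available for real power. Let $\overline{\mathcal S}$ be the set of $(f,q)$ with $q\ge0$ for which some $(r,y,U)$ satisfies (4). Theorem 3 places this set between two secure regions.

**Theorem 3.** *Formulation (4) has size $O(m\varepsilon^{-2}\log^3m)$, and*
$$\mathcal S(2\varepsilon)\subseteq\overline{\mathcal S}\subseteq\mathcal S(0).$$

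When $q$ is fixed, the formulation is linear. Setting the auxiliary variables to their extreme values tests membership in $\overline{\mathcal S}$ in $O(m\varepsilon^{-2}\log^3m)$ operations.

### 5.2 Contingency Cost Approximation

The GOC3 objective sums the overloads, so a single branch no longer represents an interval. For an interval $D$, consider the total overload when all of its flows shift by $z$:
$$G_D(z):=\sum_{j\in D}\big[\|(f_j+z,q_j)\|_2-s_j\big]^+.$$
Different contingencies evaluate this convex function at different points, but they can share its supporting lines. For $\gamma\in(0,1)$, set $\ell:=\lceil\varepsilon^{-1}\ln(4m/\gamma)\rceil$ and define
$$\mathcal B_D:=\{0\}\cup\{\pm|D|(1-\varepsilon)^t: t=1,\dots,\ell\},$$
$$\overline G_D(z):=\max_{\beta\in\mathcal B_D}\Big(\beta z+\min_{z'}\big(G_D(z')-\beta z'\big)\Big).$$

A *block* is an interval of the form $\{(u-1)2^v+1,\dots,u2^v\}$ contained in $\mathcal J$. Split each $I\in\mathcal P_k$ into $O(\log m)$ disjoint blocks, each of which inherits the coefficient $c_{kD}:=c_{kI}$. Let $\mathcal D_k$ be the resulting family, and define
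$$\overline C_k(f,q):=\sum_{D\in\mathcal D_k}\overline G_D(c_{kD}f_k),\qquad \overline C:=\frac1K\sum_{k\in\mathcal K}\overline C_k+\max_{k\in\mathcal K}\overline C_k.$$

**Theorem 4.** *The function $\overline C$ is convex and is nondecreasing in $q\ge0$. Its epigraph has an SOC formulation of size $O(m\varepsilon^{-3}\log^4m\,\log(m/\gamma))$. For all $(f,q)$,*
$$(1-\varepsilon)\,C(f,q;-\varepsilon)-\gamma\|f\|_\infty\ \le\ \overline C(f,q)\ \le\ C(f,q;\varepsilon).$$

Taking $\gamma$ to be a fixed negative power of $m$ gives size $O(m\varepsilon^{-3}\log^5m)$.

## 6 Conclusion

At accuracy $\varepsilon$, the worst-case number of branches that $d$ transfers or outages can distinguish is $\Theta(d/\varepsilon^2)$. As a result, one ordering describes every outage by polylogarithmically many intervals. Both the secure region and the GOC3 contingency cost then have approximate formulations of nearly linear size, including on networks where quadratically many of the original constraints are indispensable.

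These results are asymptotic. The constants in our proofs are too large to certify a saving at GOC3 sizes, and we report no computational experiments. The margin is relative to the outaged flow, so a weak branch affected by a heavily loaded one requires a small $\varepsilon$. Negative reactances are not covered.

The accuracy guarantees in Section 5 use only (3), so they apply to any ordering, including one found heuristically. We leave open whether a good ordering can be computed in nearly linear time, and whether the exact secure region has a subquadratic formulation.

## A Appendix

Section A.1 collects three technical lemmas, and Section A.2 proves the results in the order in which they were stated. A norm without a subscript is $\|\cdot\|_w$.

### A.1 Technical Lemmas

By definition, $A$ is symmetric and is a seminorm in each argument. It also satisfies $A(y,y)=0$ and $A(y,z)\le2\|y\|\|z\|$. Lemma A.1 says that no vector is nearly parallel to two well-separated directions. Lemmas A.2 and A.3 are the known facts on spanning trees and Kron reduction cited in Section 1.1, with proofs included for completeness.

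**Lemma A.1.** *If $\|y\|\ge\|z\|$ and $\operatorname{dist}(z,\mathbb Ry)\ge\eta$, then $A(y,v)+A(z,v)\ge\eta\|v\|$ for every $v$.*

*Proof.* By duality, there are functionals $\xi,\zeta,\chi$ of norm at most one with
$$\zeta(y)=0,\qquad\zeta(z)\ge\eta,\qquad\xi(v)=\|v\|,\qquad\chi(y)=\|y\|.$$
The pair $(\xi,\zeta)$ gives $A(z,v)\ge\eta\|v\|-\|z\|\,|\zeta(v)|$. The pair $(\chi,\zeta)$ gives $A(y,v)\ge\|y\|\,|\zeta(v)|$. Add the two inequalities. ∎

**Lemma A.2.** *Draw a spanning tree $T$ with probability proportional to $\prod_{j\in T}x_j^{-1}$. For a DC flow $g$, let $g^T$ be the unique flow supported on $T$ with the same injection. For any DC flows $g,h$ and branches $j,j'$,*
$$g_jh_{j'}-g_{j'}h_j=\mathbb E\big[g^T_jh^T_{j'}-g^T_{j'}h^T_j\big].$$

*Proof.* Delete the reference bus from $M$ to obtain $\hat M$, and let $B:=\operatorname{diag}(x_j^{-1})$. The matrix $\Phi:=B\hat M^{\top}(\hat MB\hat M^{\top})^{-1}$ maps reduced injections to DC flows. The corresponding matrix $\Phi_T$ for a tree has rows $\hat M_T^{-1}$ on $T$ and zero rows elsewhere.

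A maximal minor of $\hat M$ is $\pm1$ on a spanning tree and zero otherwise. For any $(n-1)\times m$ matrix $Y$, the Cauchy–Binet formula therefore gives
$$\det(I+Y\Phi)=\frac{\det\big((\hat M+Y)B\hat M^{\top}\big)}{\det(\hat MB\hat M^{\top})}=\mathbb E\det(I+Y\Phi_T).$$
Let the two columns of $U$ be the reduced injections of $g$ and $h$. Let $V:=[\mathbf e_j,\mathbf e_{j'}]$ and take $Y=tUV^{\top}$. Then
$$\det(I_2+tV^{\top}\Phi U)=\mathbb E\det(I_2+tV^{\top}\Phi_TU).$$
Comparing the coefficients of $t^2$ proves the claim. ∎

**Lemma A.3.** *Let $R$ be a nonempty proper subset of the buses, and let $\mathcal J'$ be a set of branches with both ends in $R$. There is a connected network on $R$ that has positive reactances and contains $\mathcal J'$, such that every transfer of the original network agrees on $\mathcal J'$ with a transfer of the new one.*

*Proof.* Let $E:=\mathcal I\setminus R$, and let $\Lambda$ be the weighted Laplacian of $\mathcal J\setminus\mathcal J'$. The block $\Lambda_{EE}$ is also a proper principal block of the Laplacian of the connected original network. It is therefore invertible, with an entrywise nonnegative inverse.

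The matrix $\Pi:=-\Lambda_{RE}\Lambda_{EE}^{-1}$ is nonnegative. Its columns sum to one, because the columns of $\Lambda$ sum to zero. The Schur complement $\Lambda_{RR}+\Pi\Lambda_{ER}$ is symmetric, with zero row sums and nonpositive off-diagonal entries. It is thus the Laplacian of a network on $R$.

Add $\mathcal J'$ to this network. The resulting Laplacian is the Schur complement of the original one, so its kernel has dimension one and the network is connected. If $\theta$ are the original angles for an injection $a$, then $\theta_R$ are the new angles for $a_R+\Pi a_E$. This injection is balanced and has $L_1$ norm at most $\|a\|_1$. ∎

### A.2 Proofs of Results

#### Proof of Proposition 1

Orient all branches around the ring. Then $L_{jk}=-1$ for all $j$ and $k$, and every $f$ with $\sum_jf_j=0$ is a DC flow. For some $j\ne k$, neither the constraint on $f_{kj}$ nor the constraint on $f_{jk}$ is retained. Take $f=\mathbf e_j-\mathbf e_k$. Those two post-contingency flows have magnitude $2$, and all others have magnitude at most $1$. ∎

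#### Proof of Lemma 1

Let $a^\nu$ be the injection of $g^\nu$. For a set of buses $X$, define
$$a(X):=\Big(\sum_{i\in X}a^\nu_i\Big)_{\nu=1}^d,\qquad\omega(X):=\sum_{i\in X}\sum_\nu w_\nu|a^\nu_i|,$$
and let $\varphi(z):=\min\{1,z\}$. Then $\omega(\mathcal I)\le2W$. Each $a^\nu$ is balanced with $\|a^\nu\|_1\le 2$, so $\|a(X)\|_\infty\le1$. By (2),
$$\|a(X)\|\le\varphi(\omega(X)). \tag{A.1}$$

*Reduction to trees.* For any linear functional $\xi$, the vector $(\xi(g_j))_{j}$ is a DC flow. Apply Lemma A.2 to the two functionals that attain $A(g_j,g_{j'})$. This gives
$$A(g_j,g_{j'})\le\mathbb E\,A(g^T_j,g^T_{j'}).$$
It therefore suffices to prove the bound for the rows $g^T_j$ of a fixed spanning tree $T$.

*A potential function.* Let $\Psi(z):=z^2$ on $[0,1]$ and $\Psi(z):=2z-1$ for $z\ge1$. For $y,z\ge0$,
$$\Psi(y+z)-\Psi(y)-\Psi(z)=2\operatorname{area}\{(u,v)\in[0,y]\times[0,z]:u+v\le1\}\ge\varphi(y)\varphi(z). \tag{A.2}$$
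The equality follows by integrating $\Psi''(u+v)$. The inequality holds because the region contains the right triangle with legs $\varphi(y)$ and $\varphi(z)$.

Root $T$ at any bus. Split the subtree of a bus $i$ into parts $X_1,\dots,X_p$, namely $\{i\}$ and the subtrees of its children. Put
$$z_l:=\omega(X_l),\quad y_l:=a(X_l),\quad Z:=\sum_lz_l,\quad\Delta_i:=\Psi(Z)-\sum_l\Psi(z_l).$$
Merging the parts one at a time and using (A.2) shows that, for every numbering of the parts,
$$\Delta_i\ge\sum_l\varphi(z_1+\dots+z_{l-1})\,\varphi(z_l). \tag{A.3}$$
The sum of the $\Delta_i$ telescopes over the tree, so $\sum_i\Delta_i\le\Psi(\omega(\mathcal I))\le4W$.

*The contribution of one bus.* It remains to show that bus $i$ contributes at most $4\Delta_i$. Up to sign, the branch to a child subtree $X_l$ has row $y_l$, and the branch to the parent has row $\sum_ly_l$. Branches outside $T$ have row zero, so we may assume that $j(i)\in T$.

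Suppose that $j(i)$ leads to a child, and number the parts so that its subtree is $X_1$. We have $A(y_1,\sum_ly_l)\le\sum_{l\ge2}A(y_1,y_l)$. By (A.1) and (A.3), the contribution is at most
$$2\sum_{l\ge2}A(y_1,y_l)\le4\sum_{l\ge2}\varphi(z_1)\varphi(z_l)\le4\Delta_i.$$

Suppose instead that $j(i)$ leads to the parent. By (A.1), the contribution is at most
$$\sum_lA\Big(\sum_{l'\ne l}y_{l'},\,y_l\Big)\le2\sum_l\varphi(Z-z_l)\varphi(z_l).$$
Subadditivity gives $\varphi(Z-z_l)\le\varphi(\sum_{l'<l}z_{l'})+\varphi(\sum_{l'>l}z_{l'})$. Applying (A.3) to the numbering and to its reverse bounds the contribution by $4\Delta_i$. ∎

#### Proof of Lemma 2

Set $\eta:=\varepsilon/4$, and scan the branches in order of nonincreasing $\|g_j\|$. Mark $j$ if $\|g_j\|>\eta$ and $\operatorname{dist}(g_j,\mathbb Rg_u)>\eta$ for every previously marked $u$. Let $V$ be the set of marked branches. If $V$ is empty, one class suffices. Otherwise, we claim that
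$$\sum_{u\in V}\|g_u\|\le17W/\eta. \tag{A.4}$$

*Reduction to the marked branches.* Subdivide each $u\in V$ into three pieces, and call the ends of the middle piece $u^+$ and $u^-$. Apply Lemma A.3 to these $2|V|$ buses and the middle pieces. We obtain $d$ transfers on a reduced network in which the middle piece of $u$ still has row $g_u$.

Call a branch $e$ of the reduced network a *link* if it joins ends of two different middle pieces, and write $v_e$ for its row. If $e$ joins an end of $u$ to an end of $u'$, the marking rule and Lemma A.1 give
$$\eta\|v_e\|\le A(g_u,v_e)+A(g_{u'},v_e).$$
Apply Lemma 1 to the reduced network, choosing the middle piece at each bus. It yields
$$\sum_{\text{links }e}\|v_e\|\le16W/\eta.$$

Every branch at $u^\pm$ that is not a link joins $u^+$ to $u^-$. By (1), these parallel branches together carry $\alpha g_u$ for some $\alpha\ge1$. Let $a'(i)\in\mathbb R^d$ be the vector of reduced injections at bus $i$. Power balance at $u^\pm$ gives
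$$\|g_u\|\le\|a'(u^\pm)\|+\sum_{\text{links }e\text{ at }u^\pm}\|v_e\|.$$
By (2), $\sum_i\|a'(i)\|\le2W$. Summing over all $2|V|$ buses gives $2\sum_u\|g_u\|\le2W+32W/\eta$, which implies (A.4).

*The partition.* Put all branches with $\|g_j\|\le\eta$ in one class. For every other branch $j$, there is a marked $u$ with $\|g_u\|\ge\|g_j\|$ and a number $t$ such that
$$\big\|g_j-t\,g_u/\|g_u\|\big\|\le\eta.$$
In particular, $|t|\le\|g_u\|+\eta$. Divide this range of $t$ into at most $\|g_u\|/\eta+2\le3\|g_u\|/\eta$ intervals of length at most $2\eta$. Classify $j$ by $u$ and by the interval that contains $t$.

Every class has diameter at most $4\eta=\varepsilon$. By (A.4), the number of classes is at most $1+51W/\eta^2=1+816W/\varepsilon^2$. ∎

#### Proof of Lemma 3

*Angles on a circle.* Fix $k\in\mathcal K$. Let $\theta$ be the angles that define column $k$ of $L$ in the network without $k$, normalized by $\theta_{i'_k}=0$. By the maximum principle, all angles lie in $[0,R]$, where $R:=\theta_{i_k}$. Put $\rho:=R+x_k$.

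View each branch $j$ as a segment of length $x_j$, and extend $\theta$ affinely along each $j\ne k$. Along $k$, let $\theta$ rise from $R$ at $i_k$ to $\rho$ at $i'_k$. This defines a continuous map from the network to the circle $\mathbb R/\rho\mathbb Z$. Its slope along every branch $j$, including $k$, is $-L_{jk}$.

If $t\in(0,\rho)$ is not the angle of a bus, then
$$\sum_{j\,:\,\theta\text{ takes the value }t\text{ on }j}|L_{jk}|=1. \tag{A.5}$$
Indeed, for $t>R$ only branch $k$ contributes. For $t<R$, the contributing branches form the cut around $\{i:\theta_i>t\}$ in the network without $k$. This set has net injection one, and all flows across the cut leave it.

*Folding.* Divide the circle into three equal arcs whose endpoints are not angles of original buses. For $c\in\{1,2,3\}$, let $\psi_c$ be a continuous real function on the circle with slopes $1,-1,0$ on arcs $c,c+1,c+2$, respectively. Indices are taken modulo three. Such a function exists because the slopes integrate to zero.

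Subdivide the branches at the finitely many points that are mapped to arc endpoints. Do this for all $k\in\mathcal K$ to obtain one common subdivision. Let $h^{k,c}$ be the DC flow on this subdivision with bus angles $\frac12\psi_c(\theta)$. Each piece of a branch $j$ is mapped into one closed arc. Its flow is $\frac12L_{jk}$ times the slope of $\psi_c$ on that arc.

At a bus mapped to the interior of an arc, all incident pieces use the same slope. The injection there is zero, because $ML=0$. At a point of branch $j$ mapped to an arc endpoint, the injection has magnitude $\frac12|L_{jk}|$ times the absolute jump in slope. The three absolute jumps are $2,1,1$. By (A.5), the injection has $L_1$ norm $2$, so $h^{k,c}$ is a transfer.

*Recovering the outage factors.* Let $\delta:=\max_c|h^{k,c}_j-h^{k,c}_{j'}|$. If the first pieces of $j$ and $j'$ are mapped into the same arc, then $|L_{jk}-L_{j'k}|=2\delta$.

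Otherwise, some $\psi_c$ has slope zero on the arc of $j'$ and slope $\pm1$ on the arc of $j$. Hence $|L_{jk}|\le2\delta$. Symmetrically, $|L_{j'k}|\le2\delta$, and the claim follows. ∎

#### Proof of Theorem 1

Pass to the subdivision of Lemma 3, and replace each column of $L$ by its three transfers. Apply Lemma 2 to the resulting at most $3d$ transfers, with unit weights and accuracy $\varepsilon/4$. Classify each original branch by its first piece. This gives at most $1+39168\,d/\varepsilon^2$ classes, and Lemma 3 gives the required accuracy. ∎

#### Proof of Proposition 2

Let $N:=\lfloor1/(3\varepsilon)\rfloor\ge1/(6\varepsilon)$, and let $\alpha_t:=\frac12+\frac t{2N}$ for $t=0,\dots,N-1$. We first build a network with two contingencies.

Form a corridor through buses $0,1,\dots,N$. For $u=1,\dots,N$, the segment from $u-1$ to $u$ consists of $N$ stages in series. Stage $t$ consists of two parallel branches with reactances $\delta/\alpha_t$ and $\delta/(1-\alpha_t)$. The first of them carries a share $\alpha_t$ of the flow on the segment. Add a bus $z$ and the following branches of unit reactance:

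- spokes from $z$ to each of $0,\dots,N-1$;
- a contingency $k_1$ from $0$ to $N$;
- a contingency $k_2$ from $z$ to $N$.

Let $\delta\to0$. All flows in a column of $L$ are bounded by one, so the angle differences along the corridor tend to zero. In column $k_1$, the flow on each segment therefore tends to $1$. In column $k_2$, the flow on each spoke tends to $1/N$, so the flow on segment $u$ tends to $u/N$.

The first branch of stage $t$ in segment $u$ thus has limiting row $\alpha_t(1,u/N)$. Any two of these $N^2$ rows differ by at least $1/(2N)>\varepsilon$ in some coordinate.

Now join $\lfloor d/2\rfloor$ copies of this network at bus $N$. Each column vanishes outside its own copy, so the selected rows from different copies differ by at least $1/2$ in the limit. For small $\delta$, we obtain
$$\lfloor d/2\rfloor N^2\ge d/(108\varepsilon^2)$$
rows at pairwise distance greater than $\varepsilon$. If $d$ is odd, add any further contingency.

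For $F$, delete $k_1$ and $k_2$ from each copy and take $N$ as the reference bus. The columns of buses $0$ and $z$ give the same limiting rows. ∎

#### Proof of Lemma 4

Normalize the column weights to a probability vector $\pi$. Set $\kappa:=3\cdot39168$ and $\lambda:=\eta^2|Q|/\kappa$. Replace each column of $L$ by its three transfers from Lemma 3. Give each transfer that comes from column $\nu$ the weight $\lambda\pi_\nu$, so that $W\le3\lambda$.

Lemma 2 with accuracy $\eta/4$ yields at most $1+|Q|/3<|Q|$ classes. Hence two distinct branches of $Q$ have first pieces whose rows differ by a vector $y$ with $\|y\|_w\le\eta/4$.

Let $X$ be the set of coordinates in which $|y|$ exceeds $\eta/4$. Its total weight $w(X)$ is less than one. Otherwise, taking $u=w/w(X)$ on $X$ and $u=0$ elsewhere would give $\|y\|_w>\eta/4$.

By Lemma 3, each column that $\eta$-separates the two branches contributes a coordinate to $X$. These columns therefore have total $\pi$-weight less than $1/\lambda=\kappa/(\eta^2|Q|)$. ∎

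#### Proof of Theorem 2

There are $d=n+K\le2m+1$ columns. The algorithm selects $m-1$ pairs, each in $O(m^2d)$ operations. This proves the bound on the running time.

*Separations in one round.* At each selection, $|Q|\ge2$ and $|Q|>|P|/2$. By Lemma 4, the selection multiplies the total weight by at most $1+2\kappa/(\eta^2|P|)$. A round has at most $|P|/2$ selections, so the final total weight is at most $d\exp(\kappa/\eta^2)$.

A column that separates $t$ selected pairs has final weight $2^t$. Hence $t\le\log_2d+2\kappa/\eta^2$.

*The tree.* Each round removes at least a quarter of $P$, so there are at most $H$ rounds. A parent remains in $P$ after the round in which its child is removed. The tree therefore has depth at most $H$.

Fix a column, and delete the tree edges whose ends it $\eta$-separates. At most $H(\log_2d+2\kappa/\eta^2)$ edges are deleted. Within each remaining component, any two branches are joined by at most $2H$ edges. The column thus varies by at most $2H\eta=2\varepsilon$ on each component.

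*The intervals.* In a depth-first preorder, the subtree below any edge is an interval. Cut the ordering at both ends of this interval for each deleted edge. No deleted edge lies between two branches of the same resulting interval, so each interval lies in one component.

On each interval, use the midpoint of the smallest and largest entries of the column. This value lies in $[-1,1]$ and has error at most $\varepsilon$. The number of intervals is at most
$$1+2H\big(\log_2d+2\kappa H^2/\varepsilon^2\big)=O(\varepsilon^{-2}\log^3m).$$
∎

#### Proof of Theorem 3

There are $O(m\log m)$ windows and $O(KN^{\mathrm{int}})$ constraints (4e). Every constraint contains at most three variables. This proves the size bound.

Suppose that (4) holds. By (4c)–(4d), $U^\sigma_D\ge\sigma f_j-r_j$ for every window $D$ and every $j\in D$. For $j\in I\in\mathcal P_k$, constraints (4b) and (4e) together with (3) give
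$$|f_{kj}|\le|f_j+c_{kI}f_k|+\varepsilon|f_k|\le r_j.$$
Then (4a) gives $\|(f_{kj},q_j)\|_2\le s_j$. Hence $\overline{\mathcal S}\subseteq\mathcal S(0)$.

Conversely, let $(f,q)\in\mathcal S(2\varepsilon)$. Since $K\ge2$, every branch is monitored in some contingency, so $q_j\le s_j$. Set
$$r_j:=\sqrt{s_j^2-q_j^2},\qquad y_k:=|f_k|,\qquad U^\sigma_D:=\max_{j\in D}(\sigma f_j-r_j).$$
These values satisfy (4a)–(4d). For $j\ne k$, the triangle inequality gives $\|(|f_{kj}|+2\varepsilon|f_k|,\,q_j)\|_2\le s_j$. By (3), every $j\in I\in\mathcal P_k$ therefore satisfies
$$|f_j+c_{kI}f_k|+\varepsilon|f_k|\le|f_{kj}|+2\varepsilon|f_k|\le r_j.$$
This implies (4e). ∎

#### Proof of Theorem 4

*Formulation.* The function $G_D$ is convex, nonnegative, and $|D|$-Lipschitz. Moreover, $G_D(z)/|z|\to|D|$ as $|z|\to\infty$. Every $\beta\in\mathcal B_D$ has $|\beta|<|D|$, so the minimum in the definition of $\overline G_D$ is attained.

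For each block $D$ and each $\beta\in\mathcal B_D$, introduce variables $z_{D\beta}$, $o_{D\beta j}$, and $\Gamma_{D\beta}$ with
$$o_{D\beta j}\ge0,\quad o_{D\beta j}+s_j\ge\|(f_j+z_{D\beta},q_j)\|_2\quad\forall j\in D,\qquad\Gamma_{D\beta}\ge\sum_{j\in D}o_{D\beta j}-\beta z_{D\beta}.$$
For fixed $(f,q)$, these systems have disjoint variables. All $\Gamma_{D\beta}$ can therefore take their smallest values, $\min_{z'}(G_D(z')-\beta z')$, simultaneously.

For each $k\in\mathcal K$ and $D\in\mathcal D_k$, add a variable $e_{kD}$ with
$$e_{kD}\ge\beta c_{kD}f_k+\Gamma_{D\beta}\qquad\forall\beta\in\mathcal B_D.$$
Its smallest value is $\overline G_D(c_{kD}f_k)$. The remaining sums and the maximum over $k$ are linearly representable. This gives the epigraph of $\overline C$ and shows convexity. Monotonicity in $q\ge0$ is inherited from $G_D$.

Each branch lies in $O(\log m)$ blocks, and each $\mathcal D_k$ has $O(N^{\mathrm{int}}\log m)$ members. The size is therefore $O(m\ell\log m+KN^{\mathrm{int}}\ell\log m)$, which is the stated bound.

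*Accuracy on one block.* Taking $z'=z$ shows that $\overline G_D\le G_D$. We claim that, for $|z|\le\|f\|_\infty$,
$$\overline G_D(z)\ge(1-\varepsilon)G_D(z)-2|D|(1-\varepsilon)^\ell\|f\|_\infty. \tag{A.6}$$
Let $\beta^*$ be a subgradient of $G_D$ at $z$, so that $|\beta^*|\le|D|$.

Suppose first that $|\beta^*|\ge|D|(1-\varepsilon)^\ell$. Then $\mathcal B_D$ contains $\beta=t\beta^*$ for some $t\in[1-\varepsilon,1]$. Nonnegativity and convexity give, for all $z'$,
$$G_D(z')\ge tG_D(z')\ge tG_D(z)+\beta(z'-z).$$
Hence $\overline G_D(z)\ge(1-\varepsilon)G_D(z)$.

Suppose instead that $|\beta^*|<|D|(1-\varepsilon)^\ell$. The function $G_D$ is nondecreasing above $\|f\|_\infty$ and nonincreasing below $-\|f\|_\infty$. It thus has a minimizer $z_0$ with $|z_0|\le\|f\|_\infty$. The slope $\beta=0$ gives
$$\overline G_D(z)\ge G_D(z_0)\ge G_D(z)-2|\beta^*|\,\|f\|_\infty.$$
This proves (A.6).

*Accuracy of the total.* Each overload term is 1-Lipschitz in the real flow. By (3),
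$$C_k(f,q;-\varepsilon)\le\sum_{D\in\mathcal D_k}G_D(c_{kD}f_k)\le C_k(f,q;\varepsilon).$$
We have $|c_{kD}f_k|\le\|f\|_\infty$, $\sum_{D\in\mathcal D_k}|D|\le m$, and $2m(1-\varepsilon)^\ell\le\gamma/2$. Summing (A.6) over the blocks gives
$$(1-\varepsilon)C_k(f,q;-\varepsilon)-\tfrac\gamma2\|f\|_\infty\le\overline C_k(f,q)\le C_k(f,q;\varepsilon).$$
Adding the average and the maximum over $k$ completes the proof. ∎
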